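# A Stochastic Price Coordinate Method with Optimal Block Complexity for Nonlinear Convex Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic primal-dual coordinate methods solve a nonlinear convex cone program (NCCP) by asking one random block to minimize its part of the Lagrangian plus a proximal term. Without that term, as in Dantzig–Wolfe decomposition, the known dimension-free rates for nonlinear constraints are of order $1/\sqrt t$. We show that the optimal rate is of order $1/t$, up to logarithms, and we determine its dependence on the number $N$ of blocks. Our method returns a certified $\varepsilon$-solution after an expected $\tilde O\big(N+N(\mu\sigma+\Lambda)/\varepsilon\big)$ block minimizations. Here $\mu$ bounds the multiplier, $\Lambda$ is a block curvature constant, and $\sigma$ combines the sensitivities of the blocks in a root sum of squares. The constraints may be nonsmooth inequality, second-order cone or semidefinite constraints, and their Jacobian need not be known. A lower bound for all randomized methods matches this estimate up to logarithms. Methods that send each price to all blocks need $\sqrt N$ times more work.

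## 1. Introduction

Block coordinate methods solve a large problem through many small ones. Without coupling constraints their complexity is well understood, both when a block takes a proximal step [17] and when it only minimizes a linear function [12].

For problems with coupling constraints, Zhu and Zhao [23] combined random block selection with the auxiliary problem principle of Cohen and Zhu [3]. Their stochastic primal-dual coordinate method (SPDC) applies to the NCCP

$$
\text{(P)}\qquad \min\ G(u)+\sum_{i=1}^N J_i(u_i)\quad\text{s.t.}\quad \Theta(u)=\sum_{i=1}^N\Theta_i(u_i)\in-\mathbf C,\quad u_i\in\mathbf U_i .
$$

They proved an expected rate $O(1/t^{1-\alpha})$ with $\alpha>1/2$, and later $O(1/t)$ [24]. Both results require a strongly convex core function in the block subproblem.

A core function can destroy the structure that makes a block easy, for example a shortest path or an eigenvector computation. Price decomposition [4] therefore asks the blocks only to minimize the Lagrangian. Dimension-free guarantees for such oracles have been of order $\varepsilon^{-2}$ [8, 14, 18]. This order is necessary if only the ranges of the constraints are bounded [11], or if the multipliers range over a Euclidean ball and only the spectral norm of the constraint matrix is bounded [13]. For an average of $N$ blocks under affine constraints, Dubois-Taine et al. [6] recently reduced the number of block calls to $O(\varepsilon^{-2}+N\varepsilon^{-2/3})$. Blockwise cutting planes [5] converge linearly, but their count grows with the total dimension.

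The closest work is that of Martínez-Rubio and Guzmán [16]; see also [15]. They use Steiner points to minimize a Euclidean-Lipschitz function on an $\ell_1$ ball with $\tilde O(1/\varepsilon)$ subgradients. Applying their argument to the dual of (P) requires known linear constraints, and each subgradient costs $N$ block calls.

In this paper we propose a stochastic price coordinate method (SPC) and prove the following results.

* SPC solves (P) over any spectrahedral cone with $\tilde O\big(N+N(\mu\sigma+\Lambda)/\varepsilon\big)$ block calls and no core function (Theorem 5.1). For an average of $N$ blocks with bounded data, this is $\tilde O(N+\sqrt N/\varepsilon)$.
* No randomized method using these calls is better by more than logarithmic factors. Synchronous price methods need $\Omega(N^{3/2}\mu\sigma/\varepsilon)$ calls (Theorem 6.1).
* Under uniform sampling, as in SPDC, no core function improves the order $N\mu\sigma/\varepsilon$ for accuracies down to order $\mu\sigma/N$ (Theorem 6.2).

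These are bounds on the number of block calls. The coordinator knows $G$, and we treat its computations as exact and do not count them.

SPC is a level method whose center is a Gaussian average of regularized maximizers. That device comes from convex body chasing [2, 19] and from [16]. Learning a constraint matrix during optimization appears in [10] for bilinear games, squared-error corrections in [9, 20], and weighted entropies in [1]. There are two new ingredients. We perturb the cost saving of each block separately, so that one block call makes progress proportional to that block's error. We also prove a strengthened Jensen inequality, which turns the error of a linear model of $\Theta$ into a gain in feasibility.

Section 2 collects preliminaries, and Section 3 states SPC. Section 4 contains the main estimates, and Section 5 derives the expected and high probability complexity. Section 6 proves the lower bounds.

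## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices. Let $\mathbf U=\prod_i\mathbf U_i$ and $J=\sum_iJ_i$.

### 2.1. Notations and assumptions

We assume that $\mathbf C=\{\theta:\mathcal A\theta\succeq0\}$ for a linear map $\mathcal A$ into the symmetric $m\times m$ matrices. This covers polyhedral, second-order and semidefinite cones and their products. Replacing $\Theta$ by $\mathcal A\Theta$, we write the constraint as $\Theta(u)\preceq0$.

**Assumption 1.**

(i) $\mathbf U_i\subset\mathbf R^{n_i}$ is compact and convex, with diameter at most $R_i$. The function $J_i$ is finite, convex and l.s.c. on $\mathbf U_i$.

(ii) $G$ is convex and differentiable on the whole space. For all $u$ and all $v$ supported on block $i$,
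$$G(u+v)\le G(u)+\langle\nabla G(u),v\rangle+\tfrac{B_i}2\|v\|^2 .$$

(iii) At every $x\in\mathbf U_i$ there are symmetric matrices $A_{il}(x)$, $l\le n_i$, such that
$$\Theta_i(u)\succeq\Theta_i(x)+\sum_l(u-x)_lA_{il}(x)\qquad\forall u\in\mathbf U_i .$$
They satisfy
$$\Big\|\sum_iR_i^2\sum_lA_{il}(x_i)^2\Big\|\le\sigma^2\qquad\forall (x_1,\dots,x_N)\in\mathbf U .$$

(iv) The Lagrangian of (P) has a saddle point $(u^*,p^*)$ with $\operatorname{tr}p^*\le\mu/2$, where $\mu>0$.

Let $v^*$ be the optimal value, and set
$$\Lambda=\sum_iB_iR_i^2,\qquad H=\mu\sigma+\Lambda .$$

For $m$ scalar inequalities whose terms $\Theta_i^j$ are convex and $\tau_{ij}$-Lipschitz, (iii) holds with
$$\sigma=\max_j\Big(\sum_i\tau_{ij}^2R_i^2\Big)^{1/2}.$$
In particular $\sigma=O(1/\sqrt N)$ for an average of $N$ blocks with bounded constants. For a second-order cone, $\sigma$ is comparable to the largest Frobenius norm of the scaled Jacobian. A Slater point with $\Theta(\hat u)\preceq-\gamma I$ gives $\operatorname{tr}p^*\le((G+J)(\hat u)-v^*)/\gamma$, as in [23].

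Until Section 6 we rescale the blocks so that $R_i=1$. This changes neither $\sigma$ nor $\Lambda$.

### 2.2. Lagrangian and price decomposition

Let $h_i=\operatorname{diag}(0,\mu\Theta_i)$, a matrix of order $m+1$, and let $h=\sum_ih_i$. Define
$$F(u)=(G+J)(u)+\lambda_{\max}(h(u)).$$
We call $u\in\mathbf U$ an *$\varepsilon$-solution* if $F(u)-v^*\le\varepsilon$. By (iv), $(G+J)(u)-v^*\ge-\frac12\lambda_{\max}(h(u))$. Hence an $\varepsilon$-solution satisfies
$$|(G+J)(u)-v^*|\le\varepsilon,\qquad \Theta(u)\preceq(2\varepsilon/\mu)I .$$

Let $\Delta=\{P\succeq0:\operatorname{tr}P=1\}$, and let $G^*$ be the conjugate of $G$. A *price* is a pair $\pi=(P,g)$ with $P\in\Delta$ and $g=(g_1,\dots,g_N)$. Put
$$\varphi_i(u_i,\pi)=J_i(u_i)+\langle P,h_i(u_i)\rangle+\langle g_i,u_i\rangle,$$
$$L(u,\pi)=\sum_i\varphi_i(u_i,\pi)-G^*(g),\qquad\psi(\pi)=\min_{u\in\mathbf U}L(u,\pi).$$
Since $L(u,\pi)\le F(u)$, we have $\psi(\pi)\le v^*$.

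A *block call* returns a minimizer $u_i$ of $\varphi_i(\cdot,\pi)$ over $\mathbf U_i$, together with $J_i(u_i)$ and $\Theta_i(u_i)$. This is the SPDC subproblem with its core function removed. Evaluating $J_i$ and $\Theta_i$ at a convex combination of earlier answers also counts as one call. The coordinator knows $G$ and the constants $R_i,B_i,\mu,\sigma$. It never observes the matrices $A_{il}$.

### 2.3. Properties of the data

**Lemma 2.1 (Estimates for $h$ and $G^*$).** Fix $x\in\mathbf U$, and let
$$b_i(u)=h_i(u)-h_i(x_i)-\sum_l(u-x_i)_l\operatorname{diag}(0,\mu A_{il}(x_i)).$$

(i) $\|h_i(u)-h_i(u')\|\le\mu\sigma$ for $u,u'\in\mathbf U_i$.

(ii) For every $u\in\mathbf U$, we have $b_i(u_i)\succeq0$ and $\sum_ib_i(u_i)^2\preceq4\mu^2\sigma^2I$.

(iii) For $g,g'\in\operatorname{dom}G^*$, $t\in[0,1]$ and $v$ supported on block $i$,
$$(1-t)G^*(g)+tG^*(g')-G^*((1-t)g+tg')\ge t(1-t)\Big(\langle g'-g,v\rangle-\tfrac{B_i}2\|v\|^2\Big).$$

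*Proof.* (i), (ii). Fix a vector $y$, and let $\rho_i^2=\sup_{u\in\mathbf U_i}\sum_l\|A_{il}(u)y\|^2$. The blocks vary independently, so $\sum_i\rho_i^2\le\sigma^2\|y\|^2$.

Consider the segment from $u'$ to $u$. The subgradient inequalities at the ends of each subsegment show that $\Theta_i$ is Lipschitz on it. At an interior point of differentiability, the derivative along the segment is $\sum_l(u-u')_lA_{il}$. By the Cauchy–Schwarz inequality, this matrix maps $y$ to a vector of norm at most $\rho_i$. Integration gives $\|(\Theta_i(u)-\Theta_i(u'))y\|\le\rho_i$. The linear term of $b_i$ obeys the same bound, and both statements follow.

(iii) Apply the Fenchel inequality to $g$ at $u-tv$ and to $g'$ at $u+(1-t)v$. Add these with weights $1-t$ and $t$, use Assumption 1(ii), and take the supremum over $u$. ∎

### 2.4. Matrix entropy and a Gaussian estimate

For $Y,Y'\succ0$, let $\mathrm{KL}(Y',Y)=\operatorname{tr}[Y'(\log Y'-\log Y)-Y'+Y]$. For symmetric $X,E$ and a standard normal variable $\zeta$, we use

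$$\mathrm{KL}(Y',Y)\ge\|Y'^{1/2}-Y^{1/2}\|_F^2,\tag{2.1}$$

$$\sup_{Y'\succ0}\ \langle Y',X\rangle-\mathrm{KL}(Y',Y)=\operatorname{tr}e^{\log Y+X}-\operatorname{tr}Y,\tag{2.2}$$

$$\mathbb E\operatorname{tr}e^{X+\zeta E}\le\operatorname{tr}e^{X+E^2/2}.\tag{2.3}$$

Inequality (2.1) follows from its scalar case by expanding in the two eigenbases, and (2.2) follows by differentiation. Inequality (2.3) is a consequence of Lieb's concavity theorem [21]. We also use the monotonicity of $\operatorname{tr}\exp$ and the Golden–Thompson inequality $\operatorname{tr}e^{X+E}\le\operatorname{tr}(e^Xe^E)$; see [21].

Fix $\omega\ge16$ and put $\nu=e^{-\omega}$. For $S\succeq I$ and $P\in\Delta$, define
$$Y_S(P)=S^{1/2}PS^{1/2}+\nu I,\qquad\mathcal R_S(P)=\operatorname{tr}\big[Y_S(P)\log(Y_S(P)/\nu)\big].$$
The function $\mathcal R_S$ is strictly convex, and its Bregman distance is $\mathrm{KL}(Y_S(P'),Y_S(P))$.

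**Lemma 2.2.**

(i) If $S\preceq e^\omega I$, then $0\le\mathcal R_S(P)\le3\omega\langle P,S\rangle$.

(ii) If $X\succeq0$, then $\mathcal R_{S+X}(P)\ge\mathcal R_S(P)+\langle P,X\rangle$.

(iii) If $f:\mathbf R\to[0,\infty)$ is $K$-Lipschitz, then $|\mathbb E[\zeta f(\zeta)]|\le(\omega+1)\mathbb Ef(\zeta)+2K\nu^2$.

*Proof.* (i), (ii). Let $\chi(x)=(x+\nu)\log(1+x/\nu)$. The matrices $S^{1/2}PS^{1/2}$ and $P^{1/2}SP^{1/2}$ have the same eigenvalues, so $\mathcal R_S(P)=\operatorname{tr}\chi(P^{1/2}SP^{1/2})$. We have $\chi(0)=0$ and $\chi'\ge1$, while $\chi'\le3\omega$ on $[0,e^\omega]$. This gives (i). The eigenvalues of $P^{1/2}SP^{1/2}$ increase with $S$, which gives (ii).

(iii) The event $|\zeta|\le\omega$ contributes at most $\omega\mathbb Ef$. On its complement, use the Cauchy–Schwarz inequality with $(\mathbb Ef^2)^{1/2}\le\mathbb Ef+K$ and
$$\mathbb E[\zeta^21_{|\zeta|>\omega}]\le e^{-\omega^2/4}\,\mathbb E[\zeta^2e^{\zeta^2/4}]\le4\nu^4.\qquad∎$$

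## 3. Stochastic price coordinate method

Let $0<\varepsilon\le H$. Choose the least integer $\omega\ge16$ such that
$$e^\omega\ge10(m+1)NQH/\varepsilon,\qquad\text{where } Q=40000\,\omega^2.\tag{3.1}$$
Then $\omega=O(\log(2mNH/\varepsilon))$. Set $\kappa=1/(108\omega)$ and $w=6\omega\kappa^2$.

The method runs in stages. A stage starts from $\bar u\in\mathbf U$, a price $\bar\pi$, and a number $\Gamma>\varepsilon$ with $F(\bar u)-\psi(\bar\pi)\le\Gamma$. During the stage we divide $G,J,h$ and $\Gamma$ by $\max\{H,\Gamma\}$. In these units,
$$\mu\sigma\le1,\qquad\sum_iB_i\le1,\qquad\Gamma\le1,\qquad e^\omega\ge10(m+1)NQ/\Gamma.\tag{3.2}$$
The level and the block tolerances are
$$\ell=F(\bar u)-\Gamma/4,\qquad\theta_i=\tfrac\Gamma{16}\big(B_i+\tfrac1N\big).$$

**Localization set.** Let $z=(\pi,s)$, where $s_i$ estimates what block $i$ can save by leaving $\bar u_i$. Define
$$Z_0=\Big\{z:\ P\in\Delta,\ s\ge0,\ L(\bar u,\pi)-\sum_is_i\ge\ell\Big\}.$$
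With $\Omega(g)=G(\bar u)+G^*(g)-\langle g,\bar u\rangle\ge0$, every $z\in Z_0$ satisfies
$$\Omega(g)+\sum_is_i\le\Gamma/4.\tag{3.3}$$
Since $G$ is finite everywhere, $\Omega$ has compact sublevel sets. Thus $Z_0$ is compact and convex.

The stage stores some block answers $(i_r,u_r)$, $r=1,\dots,k$, which we call *columns*. Put
$$v_r=u_r-\bar u_{i_r},\qquad d_r=J_{i_r}(u_r)-J_{i_r}(\bar u_{i_r}),\qquad D_r=h_{i_r}(u_r)-h_{i_r}(\bar u_{i_r}).$$
Each column gives an affine cut:
$$c_r(z)=s_{i_r}+d_r+\langle P,D_r\rangle+\langle g_{i_r},v_r\rangle,\qquad Z_k=\{z\in Z_0:c_r(z)\ge0,\ r\le k\}.$$

**Regression residuals.** Let $M_{rr'}=\kappa^2(1+\langle v_r,v_{r'}\rangle)$ if $i_r=i_{r'}$, and $M_{rr'}=0$ otherwise. Let $I+M=TT^\top$ be the Cholesky factorization, with $T$ lower triangular. Define symmetric matrices $E_r$ and $S_k$ by
$$\kappa D_r=\sum_{r'\le r}T_{rr'}E_{r'},\qquad S_k=I+\sum_{r\le k}E_r^2.\tag{3.4}$$
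A new column does not change the earlier $E_r$.

**Master problem.** For weights $\beta\in\mathbf R^k$, let $u_i^\beta=\bar u_i+\sum_{r:i_r=i}\beta_rv_r$. Define

$$
(\mathrm{MP}^k)\qquad
\begin{aligned}
\hat F_k=\min_{\beta,\varrho}\quad&G(u^\beta)+J(\bar u)+\sum_r\beta_rd_r+\lambda_{\max}\Big(h(\bar u)+\sum_r\beta_rD_r-\varrho(S_k-6I)\Big)\\
\text{s.t.}\quad&\varrho\ge0,\qquad\beta_r\ge2\kappa^2\varrho\ \ \forall r,\qquad\sum_{r:i_r=i}\beta_r\le1\ \ \forall i .
\end{aligned}
$$

Fixing $\varrho=0$ gives the usual Dantzig–Wolfe master problem. Note that $\hat F_0=F(\bar u)>\ell$.

**Center.** Let $\xi_1,\dots,\xi_N,\zeta_1,\zeta_2,\dots$ be independent standard normal variables. Define
$$\Psi_k(z)=\sum_i\xi_is_i+\sum_{r\le k}\zeta_r\langle P,E_r\rangle+w\sum_{r\le k}c_r(z)-\mathcal R_{S_k}(P)-\frac{\Omega(g)}\Gamma,$$
$$z^k=\mathbb E\arg\max_{Z_k}\Psi_k,\qquad\Phi_k=\mathbb E\max_{Z_k}\Psi_k .$$
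These expectations concern only the Gaussian variables, so $z^k$ is determined by the columns.

**Algorithm 1: Stochastic Price Coordinate Method (SPC).**

Let $P_0=\operatorname{diag}(1,0,\dots,0)$. Call all blocks at $(P_0,0)$ to obtain $\tilde u$. Call them at $\bar\pi=(P_0,\nabla G(\tilde u))$ to obtain $\bar u$. Set $\Gamma=NH$.

While $\Gamma>\varepsilon$, run a stage and then replace $\Gamma$ by $3\Gamma/4$. Finally return $(\bar u,\bar\pi)$.

A stage starts with $k=0$ and repeats the following iteration.

1. Let $(\pi,s)=z^k$, and draw $i$ uniformly from $\{0,1,\dots,N\}$.
2. If $i=0$, call all blocks at $\pi$. If moreover $\psi(\pi)\ge\ell-\Gamma/2$, set $\bar\pi=\pi$ and end the stage.
3. If $i\ge1$, call block $i$ at $\pi$ to obtain $u$, and compute $a=\varphi_i(\bar u_i,\pi)-\varphi_i(u,\pi)-s_i$.
4. If $i\ge1$ and $a\ge2\theta_i$, increase $k$ by one, store $(i_k,u_k)=(i,u)$ and $a_k=a$, and solve $(\mathrm{MP}^k)$. If $\hat F_k\le\ell$, set $\bar u=u^\beta$, evaluate the blocks there, and end the stage.

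The number $a_k=-c_k(z^{k-1})$ is the violation of the new cut at the old center.

## 4. Convergence analysis

Throughout this section we consider one stage, in the units (3.2). The estimates hold for every sequence of columns. We first show that large regression residuals force a large gain in Jensen's inequality.

**Lemma 4.1 (Estimates for the regression residuals).**

(i) $1\le T_{kk}\le2$ and $\sum_{r<k}T_{kr}^2\le2\kappa^2$.

(ii) $E_k^2\preceq S_{k-1}$ and $S_k\preceq(k+1)I$.

(iii) For every $x\in\mathbf U$, with $b_i$ as in Lemma 2.1,
$$S_k-6I\preceq2\kappa^2\sum_{r\le k}b_{i_r}(u_r).$$

*Proof.* (i) Let $\phi_r$ be the vector $\kappa(v_r,1)$ placed in factor $i_r$ of $\prod_i\mathbf R^{n_i+1}$. Then $M$ is the Gram matrix of the $\phi_r$. The number $T_{kk}^2$ is a Schur complement of $I+M\succeq I$, so it is at least one. Also $\sum_{r\le k}T_{kr}^2=1+M_{kk}\le1+2\kappa^2$.

(ii) Fix a vector $y$. By (3.4), (i) and $\|D_k\|\le1$,
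$$\|E_ky\|\le\kappa\|y\|+\sqrt2\,\kappa\Big(\sum_{r<k}\|E_ry\|^2\Big)^{1/2}.$$
Hence $\|E_ky\|^2\le3\kappa^2y^\top S_{k-1}y$. Since $\|T^{-1}\|\le1$, we also have $\sum_r\|E_ry\|^2\le\kappa^2\sum_r\|D_ry\|^2\le k\|y\|^2$.

(iii) For $\delta\in\mathbf R^k$, the ridge regression identity reads
$$\|T^{-1}\delta\|^2=\delta^\top(I+M)^{-1}\delta=\min_\alpha\ \|\alpha\|^2+\sum_r(\delta_r-\langle\alpha,\phi_r\rangle)^2.\tag{4.1}$$
Write $\bar A_{il}=\operatorname{diag}(0,\mu A_{il}(x_i))$. For $i=i_r$,
$$D_r=\sum_l(v_r)_l\bar A_{il}-b_i(\bar u_i)+b_i(u_r).$$
Apply (4.1) to $\delta_r=\kappa(D_ry)_j$. In factor $i$, choose the entries of $\alpha$ to be $(\bar A_{il}y)_j$ for $l\le n_i$, followed by $-(b_i(\bar u_i)y)_j$. Summing over $j$ gives
$$\sum_r\|E_ry\|^2\le\sum_{i,l}\|\bar A_{il}y\|^2+\sum_i\|b_i(\bar u_i)y\|^2+\kappa^2\sum_r\|b_{i_r}(u_r)y\|^2 .$$
By Assumption 1(iii) and Lemma 2.1(ii), the first two sums total at most $5\|y\|^2$. Finally $0\preceq b_i\preceq2I$, so $b_i^2\preceq2b_i$. ∎

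**Lemma 4.2 (Primal and dual properties of the master problem).**

(i) A solution of $(\mathrm{MP}^k)$ satisfies $u^\beta\in\mathbf U$ and $F(u^\beta)\le\hat F_k$.

(ii) If $\hat F_k>\ell$, there is $\hat z\in Z_k$ with $\langle\hat P,S_k\rangle\le6+2\kappa^2\sum_rc_r(\hat z)$.

*Proof.* (i) Each $u_i^\beta$ is a convex combination of $\bar u_i$ and the columns of block $i$. Use Lemma 4.1(iii) with $x=u^\beta$. The linear terms of the $b_i$ cancel in these combinations, and $b_i\succeq0$. Therefore
$$h(\bar u)+\sum_r\beta_rD_r-h(u^\beta)\succeq\sum_r\beta_rb_{i_r}(u_r)\succeq\varrho(S_k-6I).$$
Convexity of $J$ completes the proof of (i).

(ii) The optimality condition of $(\mathrm{MP}^k)$ provides $\hat g=\nabla G(u^\beta)$ and a subgradient $\hat P\in\Delta$ of $\lambda_{\max}$ such that the linearized objective still has minimum $\hat F_k$. This linearized problem is a linear program. Let $\hat s\ge0$ be its multipliers for the constraints $\sum_{r:i_r=i}\beta_r\le1$. Then
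$$L(\bar u,\hat\pi)-\sum_i\hat s_i+\sum_r\beta_rc_r(\hat z)-\varrho\big(\langle\hat P,S_k\rangle-6\big)\ge\hat F_k$$
whenever $\varrho\ge0$ and $\beta_r\ge2\kappa^2\varrho$ for all $r$.

Taking $\beta=0$ and $\varrho=0$ gives $\hat z\in Z_0$. Letting one $\beta_r$ tend to infinity gives $c_r(\hat z)\ge0$. Taking all $\beta_r=2\kappa^2\varrho$ and letting $\varrho\to\infty$ gives the last inequality. ∎

We next record how much a maximizer can move. Let $\Psi$ be an affine function minus $\mathcal R_S(P)+\Omega(g)/\Gamma$, and let $z$ maximize it on a closed convex subset of $Z_0$. For any $z'$ in this subset and any $v$ supported on block $i$,
$$\Psi(z)-\Psi(z')\ge\mathrm{KL}(Y_S(P'),Y_S(P))+\frac1\Gamma\Big(\langle g'-g,v\rangle-\frac{B_i}2\|v\|^2\Big).\tag{4.2}$$
To see this, compare $z$ with $(1-t)z+tz'$, use Lemma 2.1(iii), divide by $t$, and let $t\downarrow0$.

By (4.2), the components $P$ and $g$ of a maximizer are unique. The maximum is a convex Lipschitz function of the Gaussian vector, so it is differentiable almost everywhere. At such points $s$ is unique as well. Together with Lemma 4.2(ii), this shows that every center used by SPC is well defined.

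**Lemma 4.3 (Descent inequality for one block).** Suppose that $k\ge1$, $\hat F_k>\ell$ and $(m+1)(k+1)\le e^\omega$. Then
$$a_k\le1944\,\omega\big(\Phi_{k-1}-\Phi_k+(m+1)\nu\big)+2\nu .$$

*Proof.* Write $i=i_k$, $S=S_{k-1}$ and $E=E_k$. Consider the three random maxima
$$W_0=\max_{Z_{k-1}}\Psi_{k-1},\qquad W_1=\max_{Z_k}\Psi_{k-1},\qquad W_2=\max_{Z_k}(\Psi_{k-1}+wc_k).$$
Let $z_j=(P_j,g^j,s^j)$ be their maximizers, and let $Y_j=Y_S(P_j)$. We have $W_0\ge W_1$ and $W_2\ge W_1$ pointwise. Put
$$X_0=\mathbb E(W_0-W_1),\qquad X_2=\mathbb E(W_2-W_1),\qquad X=X_0+X_2,\qquad\bar c=\mathbb Ec_k(z_2).$$
Since $W_2\le W_1+wc_k(z_2)$,
$$X_2\le w\bar c.\tag{4.3}$$
For $j\in\{0,2\}$, the point $z_1$ is feasible in problem $j$ and has value at least $W_1$ there. Applying (4.2) with $v=0$ and with $v=\pm\Gamma v_k/16$ gives
$$\mathrm{KL}(Y_1,Y_j)\le W_j-W_1,\qquad|\langle g_i^j-g_i^1,v_k\rangle|\le16(W_j-W_1)+\frac{\Gamma B_i}{32}.\tag{4.4}$$

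*Step 1: adding the new residual.* Define
$$\hat E=S^{-1/2}ES^{-1/2},\qquad\Xi=S^{-1/2}E^2S^{-1/2},\qquad V=\mathbb E\langle Y_2,\Xi\rangle .$$
From $S\succeq I$ and Lemma 4.1(ii), we have $\hat E^2\preceq\Xi\preceq I$. For $z\in Z_k$ and $Y=Y_S(P)$, Lemma 2.2(ii) and (4.2) give
$$\Psi_k(z)\le W_2-\mathrm{KL}(Y,Y_2)+\langle Y-\nu I,\ \zeta_k\hat E-\Xi\rangle .$$
Maximize with (2.2). Then integrate over $\zeta_k$, which is independent of $z_2$, using (2.3). This yields
$$\mathbb E_{\zeta_k}\max_{Z_k}\Psi_k\le W_2+\operatorname{tr}e^{\log Y_2-\Xi/2}-\operatorname{tr}Y_2+(m+1)\nu .$$
By the Golden–Thompson inequality and $e^{-\Xi/2}\preceq I-\Xi/3$,
$$\Phi_{k-1}-\Phi_k+(m+1)\nu\ge X_0-X_2+V/3.\tag{4.5}$$

*Step 2: movement in directions already perturbed.* By (3.4),
$$c_k(z)=d_k+c'(z)+\frac{T_{kk}}\kappa\langle P,E\rangle+\langle g_i,v_k\rangle,\qquad c'(z)=s_i+\sum_{r<k}\frac{T_{kr}}\kappa\langle P,E_r\rangle.\tag{4.6}$$
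In the space of the Gaussian vector $(\xi,\zeta_1,\dots,\zeta_{k-1})$, let $\gamma$ have entry $1$ at $\xi_i$, entries $T_{kr}/\kappa$ at $\zeta_r$, and zeros elsewhere. Lemma 4.1(i) gives $1\le\|\gamma\|\le\sqrt3$. Almost everywhere, $c'(z_j)$ is the derivative of $W_j$ in direction $\gamma$.

Let $\zeta$ be the Gaussian coordinate along $\gamma/\|\gamma\|$. For $j\in\{0,2\}$, put $f(\zeta)=\mathbb E[W_j-W_1\mid\zeta]\ge0$. By (3.3) and Lemma 4.1(ii), $c'$ varies on $Z_0$ by at most $\frac14+2\|\gamma\|\sqrt{k-1}$. Hence $f$ is $3\sqrt k$-Lipschitz. Gaussian integration by parts and Lemma 2.2(iii) give
$$|\mathbb Ec'(z_j)-\mathbb Ec'(z_1)|=\|\gamma\|\,|\mathbb E[\zeta f(\zeta)]|\le\sqrt3\big((\omega+1)X_j+6\sqrt k\,\nu^2\big)\le2\omega X_j+\frac\nu2 .$$
Adding the two cases,
$$|\mathbb Ec'(z_2)-\mathbb Ec'(z_0)|\le2\omega X+\nu.\tag{4.7}$$

*Step 3: movement in the new direction.* Let $\Pi=Y_0^{1/2}-Y_2^{1/2}$. By (2.1) and (4.4), $\mathbb E\|\Pi\|_F^2\le2X$. Since $Y_0-Y_2=Y_2^{1/2}\Pi+\Pi Y_2^{1/2}+\Pi^2$,
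$$|\langle P_0-P_2,E\rangle|=|\langle Y_0-Y_2,\hat E\rangle|\le2\|\Pi\|_F\|Y_2^{1/2}\hat E\|_F+\|\Pi\|_F^2\le\langle Y_2,\Xi\rangle+2\|\Pi\|_F^2 .$$
Therefore
$$\mathbb E|\langle P_0-P_2,E\rangle|\le V+4X.\tag{4.8}$$

*Step 4: conclusion.* The cut is affine, so $\mathbb Ec_k(z_0)=-a_k$. Combining (4.4) with (4.6)–(4.8), we obtain
$$\bar c+a_k\le(2\omega+16)X+\frac2\kappa(V+4X)+\nu+\theta_i\le\frac{9X+2V}\kappa+\nu+\theta_i .$$
By (4.3) and (4.5),
$$9X+2V\le9\big(\Phi_{k-1}-\Phi_k+(m+1)\nu\big)+18w\bar c .$$
Because $18w/\kappa=1$, the terms in $\bar c$ cancel. The claim follows from $\theta_i\le a_k/2$ and $18/\kappa=1944\omega$. ∎

**Proposition 4.4 (Boundedness of the total violation).** If a stage has stored $k$ columns and $\hat F_r>\ell$ for all $r\le k$, then $\sum_{r\le k}a_r\le Q-1$.

*Proof.* First suppose that $k\le8NQ/\Gamma+1$. Then $(m+1)(k+1)\le e^\omega$ by (3.2). From (3.3),
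$$\Phi_0\le\tfrac14\mathbb E\max\{0,\xi_1,\dots,\xi_N\}\le\omega .$$
The point $\hat z$ of Lemma 4.2(ii) does not depend on the Gaussian variables. By Lemma 2.2(i), (3.3) and $w=6\omega\kappa^2$,
$$\Phi_k\ge\mathbb E\Psi_k(\hat z)\ge w\sum_rc_r(\hat z)-3\omega\langle\hat P,S_k\rangle-\tfrac14\ge-18\omega-\tfrac14 .$$
Summing Lemma 4.3 gives
$$\sum_{r\le k}a_r\le1944\,\omega\big(19\omega+\tfrac54\big)+2\le Q-1 .$$
Every column has $a_r\ge\Gamma/(8N)$. The bound just proved therefore rules out $k=\lfloor8NQ/\Gamma\rfloor+1$, and hence every larger $k$. ∎

## 5. Expected convergence rate

**Theorem 5.1 (Block complexity of SPC).** Let Assumption 1 hold, and let $0<\varepsilon\le H=\mu\sigma+\Lambda$.

(i) SPC stops almost surely, and its output satisfies $F(\bar u)-\psi(\bar\pi)\le\varepsilon$. In particular, $\bar u$ is an $\varepsilon$-solution.

(ii) With an absolute implied constant, the expected number of block calls is at most
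$$\bar t=O\Big(N\Big(\frac{\mu\sigma+\Lambda}\varepsilon+\log N\Big)\log^2\frac{2mNH}\varepsilon\Big).$$

*Proof.* (i) After initialization,
$$F(\bar u)-\psi(\bar\pi)=\big[G(\bar u)-G(\tilde u)-\langle\nabla G(\tilde u),\bar u-\tilde u\rangle\big]+\lambda_{\max}(h(\bar u)).$$
Write $\bar u$ as the average of the $N$ points obtained from $\tilde u$ by adding $N(\bar u_i-\tilde u_i)$ in one block $i$. Convexity and Assumption 1(ii) then bound the bracket by $N\Lambda/2$. Lemma 2.1(i) and $h(u^*)\preceq0$ bound the last term by $N\mu\sigma$. The initial gap is thus at most $NH$.

If a stage ends in step 2, the new price satisfies $\psi(\bar\pi)\ge F(\bar u)-3\Gamma/4$. If it ends in step 4, then $F(\bar u)$ decreases by at least $\Gamma/4$, by Lemma 4.2(i). In both cases the new gap is at most $3\Gamma/4$. Termination follows from (ii).

(ii) Consider an iteration with center $(\pi,s)$, in the units (3.2). Let $a(i)$ be the number that step 3 would compute for block $i$. Since the center belongs to $Z_0$,
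$$\sum_{i=1}^Na(i)=L(\bar u,\pi)-\sum_is_i-\psi(\pi)\ge\ell-\psi(\pi).\tag{5.1}$$
Give the iteration a credit of $\min\{a,\Gamma/4\}$ if it stores a column, a credit of $\Gamma/4$ if it ends the stage in step 2, and no credit otherwise. By Proposition 4.4, the total credit of a stage, including its last iteration, is at most $Q$.

If $\psi(\pi)\ge\ell-\Gamma/2$, the draw $i=0$ earns $\Gamma/4$. Otherwise, (5.1) and $\sum_i2\theta_i\le\Gamma/4$ give
$$\sum_{i:\,a(i)\ge2\theta_i}a(i)\ge\Gamma/4 .$$
In either case the conditional expected credit is at least $\Gamma/(4(N+1))$. The expected number of iterations in the stage is therefore at most $4(N+1)Q/\Gamma$.

An iteration makes at most two calls in conditional expectation, apart from the final $N$ evaluations. In the original units, the expected cost of a stage is thus at most
$$8(N+1)Q\max\{1,H/\Gamma\}+N .$$
Summing over the values $\Gamma=NH(3/4)^j>\varepsilon$ proves (ii). ∎

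**Remark 5.2 (High probability complexity bound).** The same argument bounds the conditional expected remaining cost by $\bar t$ at the start of any iteration. One iteration makes at most $N+1$ calls. By repeated use of Markov's inequality, SPC stops within $O(\bar t\log(2/\eta))$ calls with probability at least $1-\eta$.

## 6. Lower complexity bounds

All instances below have scalar inequality constraints, a Slater point, $J=0$, $v^*=0$ and $p^*=0$. The first construction adapts the simplex example for linear minimization oracles [7, 13]. We call a method for $G=0$ *synchronous* if each round sends one price $(P,0)$ to all blocks.

**Theorem 6.1 (Lower bounds for price methods).** Let $N,d\ge1$ be integers, and let $\mu,\sigma>0$ and $\Lambda\ge0$.

(i) For every randomized method making at most $Nd/2$ block calls, there is an instance with at most $4Nd$ affine constraints on which, almost surely, the output $u$ lies outside $\mathbf U$ or satisfies
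$$F(u)-v^*\ge\frac{\mu\sigma+\Lambda}{12d}.$$

(ii) For every randomized synchronous method making at most $d/2$ rounds, the same holds with $G=0$ and the bound $\sqrt N\mu\sigma/(5d)$.

*Proof.* (i) Draw $\alpha_1,\dots,\alpha_N$ independently and uniformly from $[0,1]^d$. Let
$$\mathbf U_i=\Big\{(x_i,\langle\alpha_i,x_i\rangle):\ x_i\ge0,\ \sum_lx_{il}=1\Big\},\qquad R_i=\sqrt3 .$$
Let $x^*$ have all entries equal to $1/d$. Let $\mathsf H$ consist of $Nd$ columns of a Hadamard matrix whose order is the least power of two that is at least $Nd$. Then $\|\mathsf Hv\|_\infty\ge\|v\|$ for all $v$.

Put $\gamma=\sqrt{N/(8d)}$ and $\vartheta=\sigma/\sqrt{3Nd}$. Define
$$G(u)=\frac\Lambda{6N}\|x-x^*\|^2,\qquad\Theta^{\pm j}(u)=\vartheta\big(\pm(\mathsf H(x-x^*))_j-\gamma\big).$$
Assumption 1 holds with the prescribed constants. Each block problem is linear, and the oracle returns the optimal vertex of least index.

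Fix the method's random seed. There are finitely many possible lists of returned vertex indices. Given one such list, the output depends only on the numbers $\alpha_{il}$ of the listed vertices. If it puts positive weight on an unlisted vertex $(i,l)$, then membership in $\mathbf U_i$ determines $\alpha_{il}$ from the other numbers. This event has probability zero. By Fubini's theorem, we can fix $\alpha$ so that, almost surely, an output in $\mathbf U$ uses only returned vertices.

Such an output has at least $Nd/2$ zero entries, so $\|x-x^*\|\ge2\gamma$. Consequently $G(u)\ge\Lambda/(12d)$, and some constraint is violated by at least $\vartheta\gamma=\sigma/(\sqrt{24}\,d)$.

(ii) Keep $\mathbf U_i$ and $\vartheta$. Let $\mathsf H$ have $d$ columns, apply it to $\sum_i(x_i-x_i^*)$, and take $\gamma=N/\sqrt{8d}$. In each round all blocks return the vertex with the same index. At least $d/2$ indices are therefore unused in every block, and $\|\sum_i(x_i-x_i^*)\|\ge2\gamma$. Some constraint is violated by at least $\vartheta\gamma=\sqrt N\sigma/(\sqrt{24}\,d)$. ∎

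By Markov's inequality, (i) also bounds the expected cost of any method that always returns an $\varepsilon$-solution. Theorems 5.1 and 6.1 thus determine the block complexity of price decomposition. With $m$ allowed to grow polynomially in $N$ and $H/\varepsilon$, it equals
$$\tilde\Theta\Big(N+\frac{N(\mu\sigma+\Lambda)}\varepsilon\Big).$$

Finally we allow core functions. A *core call* adds to $\varphi_i$ any l.s.c. convex function chosen by the method and finite somewhere on $\mathbf U_i$. It returns the minimizer of least norm, with the values of $J_i$ and $\Theta_i$. The proof below uses a hidden chain, in the spirit of [22].

**Theorem 6.2 (Lower bound for uniform sampling with core functions).** Let $2\le d\le N$. Suppose that a method makes at most $N(d-1)/4$ core calls, on blocks drawn independently and uniformly. Then there is an instance with $G=0$ on which, with probability at least $1/2$, the output lies outside $\mathbf U$ or satisfies $F(u)-v^*\ge\mu\sigma/(12d)$.

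*Proof.* Let each $\mathbf U_i$ be the unit ball of $\mathbf R^n$, and draw $j_1,\dots,j_d$ independently and uniformly from $\{1,\dots,n\}$. Put $y_0=1$ and $y_i=\max\{u_{i,j_i}-\frac1{2d},0\}$. For $i\le d$ and $j\le n$, define
$$\Theta^{i,j}(u)=\frac\sigma{\sqrt8}\Big(1_{\{j=j_i\}}\,y_{i-1}-u_{i,j}-\frac1{4d}\Big),$$
with all constant terms assigned to block 1. Each constraint depends on at most two blocks, so Assumption 1(iii) holds with $R_i=2$. Taking $u_i$ to be the $j_i$-th unit vector gives a Slater point.

The $d$ constraints with $j=j_i$ sum to at least $\frac\sigma{\sqrt8}\big(\frac14+\frac1{2d}-u_{d,j_d}\big)$. Hence $u_{d,j_d}\le\frac1{2d}$ implies $F(u)\ge\mu\sigma/(12d)$.

Start a counter at $1$, and raise it from $i<d$ to $i+1$ whenever block $i$ is called while the counter equals $i$. Each call raises it with probability at most $1/N$. By Markov's inequality, it reaches $d$ with probability at most $1/4$.

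Now fix the seed and the block sequence. Consider a modified run in which a call to a block $i$ above the counter is answered with the term $y_i$ deleted. While the counter equals $i'$, the history of this run depends only on $j_1,\dots,j_{i'}$. A modified answer of block $i$ is therefore independent of $j_i$. It has at most $4d^2$ entries above $\frac1{2d}$, so $y_i$ vanishes at it except with probability at most $4d^2/n$. The deleted term is nonnegative, so in that case the modified answer is also the true one.

If the counter ends below $d$, the output of the modified run is independent of $j_d$. It then lies in $\mathbf U$ with $u_{d,j_d}>\frac1{2d}$ with probability at most $4d^2/n$. For large $n$, all these exceptional probabilities total at most $1/4$. Averaging over $j_1,\dots,j_d$ gives a fixed instance. ∎

A full pass of SPC can be carried out with an expected $O(N\log 2N)$ uniform draws. For $G=0$ and accuracies down to order $\mu\sigma/N$, SPC is therefore also optimal up to logarithms among uniformly sampling methods with arbitrary core functions. We do not determine the complexity of core calls at smaller accuracies or with adaptive block selection.
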